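# The Memory Cost of Comparisons in Lipschitz Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma, Jain, Aggarwal and Ghalme (2026) showed that Lipschitz dueling bandits on $[0,1]^d$ admit regret $\tilde O(T^{(d_z+1)/(d_z+2)})$ with $O(d\log T)$ bits of memory, where $d_z$ is the zooming dimension. We study how far this memory can be reduced. A learner with $S$ states and regret $R$ must satisfy
$$S\;\ge\;c\,\frac TR\,\max\Big\{\frac TR,\ \frac{T^4}{R^6}\Big\}^{d}.$$
For a known smooth transfer function, this bound is tight up to $T^{o(1)}$ along the whole tradeoff when $d_z=0$, and when $d_z\ge1$ and $d\ge2$. In all other cases it is tight within $(\frac35+o(1))\log_2T$ bits, regardless of $d$. In particular, regret $\tilde O(\sqrt T)$ at $d_z=0$ takes $(d+\frac12+o(1))\log_2T$ bits, while $(\frac d2+1+o(1))\log_2T$ bits suffice with scalar rewards. As $d$ grows, comparisons multiply the memory needed for the zooming rate by $\max\{1,2-2d_z\}$.

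## 1 Introduction

A system that tunes a design from pairwise preferences must present two alternatives at every step. A system that receives numerical scores presents only one. When the design has many continuous parameters, the descriptions of these alternatives make up most of what a small-space learner stores.

Sharma et al. (2026) introduced Lipschitz dueling bandits to model such problems. Their algorithm, ARC-DuelLi, compares every region in a round with one reference arm. It uses $O(d\log T)$ bits, so for fixed $d$ it matches the order of memory needed with scalar rewards. Their lower bound concerns only regret.

An order bound cannot show whether the second arm has to be paid for. The difficulty is that a learner need not keep a precise reference arm. It may keep a coarse one, compare only neighboring arms, or discard an arm and search for it again. Each option saves memory and costs regret. This raises the following question:

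*How many bits does a given regret require, and when do comparisons require more than scalar rewards?*

For regret $T^\beta$, we prove a lower bound of $\mu(\beta)\log_2T-O(1)$ bits, where
$$\mu(\beta)=(1-\beta)+d\max\{1-\beta,\ 4-6\beta\}.$$
The first summand pays for a counter. The term $d(1-\beta)$ pays for one arm, and $d(4-6\beta)$ pays for two distant arms held together. The last cost dominates below regret $T^{3/5}$. Combined with our algorithms, the bound gives the following coefficients of $\log_2T$ for regret $T^{(d_z+1)/(d_z+2)+o(1)}$.

| Zooming dimension | Comparisons | Scalar rewards |
|---|---|---|
| $d_z=0$ | exactly $d+\frac12$ | between $\frac{d+1}2$ and $\frac{d+2}2$ |
| $0<d_z<1$ | $\frac{1+d\max\{1,2-2d_z\}}{d_z+2}$, plus at most $\frac35$ | between $\frac{d+1}{d_z+2}$ and $\frac{d+2}{d_z+2}$ |
| $d_z\ge1$, $d\ge2$ | exactly $\frac{d+1}{d_z+2}$ | exactly $\frac{d+1}{d_z+2}$ |

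A common reference arm is optimal for regret $\sqrt T$. For larger regret, our algorithms avoid storing one. The first, **Recall**, gives good arms very short names and recovers their coordinates by dueling. The second, **Relay**, passes a benchmark between local reference arms without accumulating error. At $d_z=d\ge2$, Relay uses fewer bits than it takes to count to $T$.

The lower bound separates two constraints. Regret limits how often poor arms can be compared, and memory limits what can be learned by comparing good ones. A hybrid environment lets us apply the two constraints in turn.

## 2 Related Work

**Dueling and Lipschitz Bandits.** Finite dueling bandits were studied by Yue et al. (2012), and the zooming rate is due to Kleinberg et al. (2008). Liau et al. (2018) gave a finite-armed bandit algorithm using a constant number of words. Zhu and Huang (2025) showed that the optimal space for scalar Lipschitz bandits is $\Theta(\log T)$ bits. That paper and Sharma et al. (2026) are the closest to ours, and we reuse their depth-first elimination. Lyu and Huang (2026) study memory together with batch constraints. We are not aware of an earlier determination of the leading constant under either kind of feedback.

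**Learning with Finite Memory.** Counting the states of a randomized automaton, and testing with a bounded random walk, go back to Hellman and Cover (1970) and Cover and Hellman (1970). Leighton and Rivest (1986) used the Markov chain tree theorem for memory lower bounds. Our Lemma 6.2 is a form of the perturbation bound of O'Cinneide (1993).

Our algorithms also borrow fingerprints modulo primes, isolation (Valiant and Vazirani, 1986), seed reduction (Newman, 1991), and storing a residue in place of a value that can be re-estimated, as in Wyner–Ziv coding. We linearize the transfer function by the extrapolation of Butzer (1953). Chayti et al. (2026) give exactly unbiased estimators for a class of analytic transfer functions.

## 3 Problem Setup and Regret Definition

Let $\mathcal X=[0,1]^d$ with the $\ell_\infty$ norm, and let $f:\mathcal X\to\mathbb R$ be an unknown 1-Lipschitz function with maximizer $x^\star$. A duel $(x,y)$ returns an independent bit with mean $\rho(f(x)-f(y))$.

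**Assumption 3.1.** The function $\rho:[-1,1]\to[0,1]$ satisfies $\rho(-a)=1-\rho(a)$. For some $0<\lambda\le\Gamma$ and all $a\ge a'$,
$$\lambda(a-a')\le\rho(a)-\rho(a')\le\Gamma(a-a').$$

Put $\kappa=\Gamma/\lambda$. We call $\rho$ *smooth* if it is $C^\infty$, as the linear, logistic and probit functions are.

### 3.1 Regret and Memory

The *gap* of an arm is $\Delta(x)=f(x^\star)-f(x)$. The regret is $\mathbb E\sum_{t\le T}(\Delta(x_t)+\Delta(y_t))$. The preference regret of Sharma et al. lies between $\lambda$ and $\Gamma$ times this quantity.

Fix $C_0\ge2^d+1$, and write $z$ for $d_z$. The class $\mathcal F_z$ contains those $f$ for which $\{\Delta\le r\}$ can be covered by $C_0r^{-z}$ balls of radius $r$, for all $0<r\le1$. These classes increase with $z$. In a grid of side $r$, comparing volumes gives, for $\Lambda\ge1$,
$$\#\{\text{cubes whose center has gap at most }\Lambda r\}\le C_0(4\Lambda)^dr^{-z}.\tag{1}$$

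**Definition 3.2.** An *$S$-state learner* has an initial state and, for each state $s$, a distribution $q_s$ on $\mathcal X^2$. In state $s$ it plays a pair drawn from $q_s$. Its next state is drawn from a distribution determined by $s$ and the outcome. It uses $\log_2S$ bits.

The transition rule may depend on $T$ and is not charged. Anything retained between duels is charged, including a clock. With finite-precision reference arms, ARC-DuelLi is such a learner with $T^{O(d)}$ states. In the *scalar problem*, $f$ takes values in $[0,1]$, and each step plays one arm $x$ and returns a bit with mean $f(x)$.

Constants may depend on $d,z,\beta,C_0,\rho$. We write $A\lesssim B$ for $A\le T^{o(1)}B$, uniformly over $f$.

## 4 Champion, Recall and Relay: Three Small-Space Algorithms

Fix $\beta\in[\frac{z+1}{z+2},1)$ and put $\varepsilon=T^{\beta-1}$, so that $\varepsilon^{-z-1}\le T\varepsilon=T^\beta$.

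A *test* compares a win probability with a threshold $p_0$ at tolerance $\eta$. It starts a counter at zero and tosses a fair coin after each duel. On heads it adds $+1$ for a win and $-1$ for a loss. On tails it adds $-1$ with probability $p_0$ and $+1$ otherwise. It answers "above" or "below" on reaching $\pm\lceil\eta^{-1}\ln T\rceil$. Thresholds outside the possible range are answered without dueling. A test *errs* if it is wrong although the quantity is at least $\eta$ from the threshold.

If $\rho$ is known, we test $f(x)-f(y)$ against $a$ at tolerance $\eta$ by using $p_0=\rho(a)$ and tolerance $\lambda\eta$. To *measure* a difference at precision $\eta$, we bisect over the thresholds $(n+\frac12)\eta$, $n\in\mathbb Z$, at tolerance $\eta/4$. Without errors, the result is a multiple of $\eta$ at distance strictly less than $\eta$ from the truth.

### 4.1 Champion

Say that $x$ *beats* $y$ at scale $r$ if the test with threshold $\frac12+\Gamma r$ and tolerance $\Gamma r/2$ answers "above".

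> **Algorithm 1 (Champion).** Start with $u$ at the center of $\mathcal X$. For $j=1,\dots,\lceil\log_2(1/\varepsilon)\rceil$, traverse the dyadic cubes depth-first down to depth $j$. At a cube with center $x$ and side $r$:
> 1. If $u$ beats $x$ at scale $r$, prune the cube.
> 2. Otherwise, if the depth is $j$ and $x$ beats $u$ at scale $r$, set $u\gets x$.
>
> Finally play $(u,u)$ forever.

### 4.2 Recall

The other two algorithms use a shallower tree. Set
$$k=\lceil\sqrt{\ln T}\rceil,\qquad W=\lceil\varepsilon^{-1/k}\rceil,\qquad r_h=W^{-h}.$$
A cube at depth $h$ has side $r_h$ and $W^d$ numbered children. Note that $W\lesssim1$, $(\log T)^{O(k)}\lesssim1$ and $\varepsilon\lesssim r_k\le\varepsilon$. Comparing cubes means comparing their centers.

Recall is designed for $z=0$. To *tag* a cube $P$ at depth $h$, try the primes $\ell$ in order. For each other sibling whose index is congruent to that of $P$ modulo $\ell$, test the advantage of $P$ against $2r_h$ at tolerance $r_h$. Stop when all answers are "above". The tag consists of $\ell$ and the residue.

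The *name* of $P$ is the list of tags along its path from the root. To *decode* a name, descend from the root. At each depth $h$, run a winner-stays tournament within the specified residue class, with threshold $0$ and tolerance $r_h$.

> **Algorithm 2 (Recall).** Start with $\mathcal X$ as the only survivor. For $t=1,\dots,k$:
> 1. Take the children of the survivors as candidates. Represent each by its parent's name and its own index.
> 2. Measure each candidate against the first one at precision $r_t$. Keep only the largest result $V$.
> 3. Measure them again. Those with result at least $V-3r_t$ survive. Tag them and store their names.
>
> Finally decode a survivor and play its center against itself forever.

The measurements in steps 2 and 3 cannot afford to decode both candidates fully, so their tests are implemented differently. Put $\sigma=T\varepsilon^3$. Let $g$ be the smaller of $t$ and the least depth whose side is at most $\sigma$. If $x_h,y_h$ are the centers of the two candidates' ancestors at depth $h$, then
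$$f(x_t)-f(y_t)=[f(x_g)-f(y_g)]+\sum_{h=g+1}^t\Big([f(x_h)-f(x_{h-1})]+[f(y_{h-1})-f(y_h)]\Big).$$
Call each bracket an *edge* $e$. Its *scale* $r_e$ is $r_g$ for the first bracket and $r_h$ for the others. A threshold $a$ contributes one more edge, of value $-a$ and scale $r_t$, which needs no duels. Lemma 5.1 supplies random signs with mean proportional to the value of an edge.

A *trial* starts with $X=0$ and repeats the following steps.

1. Choose $e$ with probability proportional to $r_e^2$.
2. Round $X$ randomly, without bias, to an adjacent multiple of $1/r_e$.
3. Decode the arms of $e$. Add signs from $e$ to $X$, stopping with probability $r_e^2$ after each one. Erase the arms.
4. With probability $1/M$, stop and return the sign of $X$.

The test returns the majority of $O(\log T)$ trials, with $M$ specified in Appendix A.3. The rounding in step 2 frees the counter space that decoding needs.

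### 4.3 Relay

Enlarge $z$ to $(2\beta-1)/(1-\beta)$ and put $\theta=\max\{1-z,0\}$. In round $j$, set
$$\eta=\frac{r_j}{k+1},\qquad g(h)=\lceil h+\theta(j-h)\rceil,\qquad s_h=r_{g(h)},\qquad w_t=8Wr_t.$$
A cube at depth $h$ receives a local reference arm, its *anchor*, chosen among the centers of its subcubes at depth $g(h)$. For $z\ge1$ this is simply its center.

Relay stores one anchor $u$ and a multiple $v$ of $\eta$ that estimates $\Delta(u)$. To *move* to $u'$, it measures $f(u)-f(u')$ at precision $\eta$, adds the result to $v$, and sets $u\gets u'$.

For $Q$ at depth $h$, the routine $\mathrm{Scan}(Q,i)$ traverses $Q$ and its subcubes depth-first down to depth $g(h)$. At depth $t$ and center $x$, it tests $f(u)-f(x)$ against $(i+\frac12)w_t-v$ at tolerance $r_t$, and prunes on "above". It reports the unpruned centers at depth $g(h)$ one at a time.

To find the same anchor twice, Relay uses labels. Let $U$ be the set of all centers down to depth $k$, and let $J=3\lceil\log_2|U|\rceil+3$. A *seed* specifies $O(\log^2T)$ subsets $H\subseteq U$ (Lemma 5.4). A *label* is a pair $(i,H)$ with $2\le i\le J$.

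A label is *certified* for $Q$ if $\mathrm{Scan}(Q,i-1)$ reports at least one member of $H$ and $\mathrm{Scan}(Q,i+1)$ reports at most one. The anchor is then the member of $H$ reported by $\mathrm{Scan}(Q,i)$.

> **Algorithm 3 (Relay).** Draw a uniform seed. Set $u$ to the center of $\mathcal X$ and $v\gets0$. For $j=1,\dots,k$: set $v_{\min}\gets\infty$, call $\mathrm{Visit}(\mathcal X)$, and set $v\gets v-v_{\min}$.
>
> **Visit$(Q)$.**
> 1. If $\mathrm{Scan}(Q,1)$ reports nothing, return. Otherwise $Q$ is *entered*.
> 2. Try the labels until one is certified. If none is, restart the algorithm.
> 3. Move to the anchor. Keep the label and $v/\eta\bmod3$ until this call returns.
> 4. If $Q$ has depth $j$, set $v_{\min}\gets\min\{v_{\min},v\}$. If also $j=k$, play $(u,u)$ forever.
> 5. If $Q$ has depth less than $j$, visit each child. After each entered child, find the anchor of $Q$ again and move to it. Then add $0$ or $\pm\eta$ to $v$ to restore the stored residue.

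## 5 Regret and Space Analysis

Complete proofs for this section are in Appendix A. We begin with the two statistical tools.

**Lemma 5.1 (Tests and signs).** *A test at tolerance $\eta$ errs with probability at most $T^{-2}$. It uses $O(\eta^{-1}\log T)$ states and $O(\eta^{-2}\log^2T)$ expected duels.*

*If $\rho$ is known and smooth, there is $\alpha=T^{-o(1)}\le1$ such that $T^{o(1)}$ duels and states produce a sign whose mean is within $T^{-2}$ of $\alpha(f(x)-f(y))$.*

*Proof sketch.* The first part is gambler's ruin. The second removes the bias of a plug-in estimate by extrapolation.

The statements below concern a run up to its first erroneous test. The next two lemmas show that Recall can afford to forget its arms.

**Lemma 5.2 (Short names).** *For $f\in\mathcal F_0$, Recall has $O(1)$ survivors at each depth $t$. One contains $x^\star$, and all their points have gap at most $6r_t$. Names range over $T^{o(1)}$ values. Decoding to depth $h$ is correct, costs regret $\lesssim r_h^{-1}$, and uses $\lesssim r_h^{-d-1}$ states.*

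*Proof sketch.* Only $O(1)$ siblings compete with a survivor, and a small prime separates it from all of them.

**Lemma 5.3 (Shared counter).** *For a suitable $M$, each majority test in round $t$ errs with probability at most $T^{-2}$. It selects edge $e$ an expected $\lesssim(r_e/r_t)^2$ times. The counter $X$ takes $\lesssim1/r_t$ values, and only $\lesssim r_e/r_t$ values while $e$ is being decoded.*

*Proof sketch.* Every edge contributes the same expected number of signs. Rounding adds no more variance than sampling does, up to $T^{o(1)}$.

For Relay, we need few seeds and an estimate that stays accurate over polynomially many moves.

**Lemma 5.4 (Seeds).** *Given a finite set $U$ and $n\ge1$, there are $O(n\log(2|U|))$ seeds, each specifying $O(\log(2|U|)\log(2n))$ subsets, with the following property. Take any list of pairs $\emptyset\ne A\subseteq B\subseteq U$ with $|B|\le2|A|$ and $\sum|B|\le n$. At least half of the seeds specify, for every listed pair, a set $H$ such that $H\cap B$ is a single element of $A$.*

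**Lemma 5.5 (Relay invariants).** *Whenever a scan begins in round $j$, we have $|v-\Delta(u)|\le3r_{j-1}$. A certified label at depth $h$ always yields the same anchor, whose gap is $\lesssim s_h$. Each attempt restarts with probability at most $\frac12$. This needs $\lesssim\varepsilon^{-z}$ seeds if $z<1$, and one seed if $z\ge1$.*

*Proof sketch.* A move down followed by a move back changes $v$ by at most $\eta$, which the residue corrects. Error therefore accumulates only along the current path.

**Theorem 5.6 (One reference arm).** *Knowing only $\Gamma$ about $\rho$, Champion has regret $O(T^\beta\log^2T)$ on $\mathcal F_z$ and uses $O(T^{(2d+1)(1-\beta)}\log^2T)$ states.*

**Theorem 5.7 (Space bound).** *Let $\rho$ be known and let $\frac{z+1}{z+2}\le\beta<1$. Regret $T^{\beta+o(1)}$ on $\mathcal F_z$ is achievable with*

1. *$T^{\mu(\beta)+o(1)}$ states, if $z=0$ and $\rho$ is smooth;*
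2. *$T^{\mu(\beta)+o(1)}$ states, if $\beta\ge\frac23$ and $d\ge2$;*
3. *$T^{\mu(\beta)+3/5+o(1)}$ states, in every case.*

*Moreover, Relay plays only pairs from a fixed set of size $T^{d\max\{1-\beta,\,4-6\beta\}+o(1)}$.*

*Proof sketch.* Recall holds either one arm at resolution $\varepsilon$ or two at resolution $\sigma$, along with $1/\varepsilon$ counter values. Relay chooses $s_h$ so that the moves at each depth cost at most the target regret.

**Corollary 5.8 (Scalar rewards).** *In the scalar problem, regret $\tilde O(T^\beta)$ is achievable with $\tilde O(T^{(d+2)(1-\beta)})$ states. If $\beta\ge\frac23$ and $d\ge2$, then $T^{(d+1)(1-\beta)+o(1)}$ states suffice for regret $T^{\beta+o(1)}$.*

## 6 Lower Bound

The lower bound holds for every $\rho$ satisfying Assumption 3.1, even if it is known. It uses only $\mathcal F_0$, so it applies to every $\mathcal F_z$.

**Theorem 6.1 (Memory lower bound).** *Let $T\ge6$, and suppose a learner has regret at most $R$ on all of $\mathcal F_0$. Put*
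$$D=\max\{T/R,\ T^4/R^6\}^d.$$
*For a constant $c=c(d,\lambda,\Gamma)>0$, the following hold.*

1. *If it is an $S$-state learner, then $S\ge c\,(T/R)\,D$.*
2. *Suppose it has $S$ states but also a free clock and a free read-only random tape, and its transitions may depend on the pair drawn. Then $S\ge c\,(T/R^2)\,D$.*
3. *If it has unlimited memory but plays only pairs from a fixed set, that set has at least $cD$ elements.*

*In the scalar problem, an $S$-state learner satisfies $S\ge c\,(T/R)^{d+1}$.*

Part 2 shows that the coefficient of $d$ does not depend on these modeling choices. Part 3 matches Theorem 5.7 for all $d$, $z$ and $\beta$.

An *environment* is any measurable win-probability function $p$ on $\mathcal X^2$, whether or not it comes from a utility. Let $\Pi_p$ be the law of the pair played at an independent geometric time $\tau\ge1$ of mean $T/5$. If necessary, the learner is continued past time $T$.

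**Lemma 6.2 (Sensitivity).** *For an $S$-state learner, let $\nu=\sum_sq_s$. If $p,p'$ take values in $[c_0,1-c_0]$, then every event $E$ satisfies*
$$\Pi_p(E)\le\exp\Big(\frac2{c_0}\int|p-p'|\,d\nu\Big)\,\Pi_{p'}(E).$$

*Proof sketch of Theorem 6.1.* Place two peaks far apart, with heights differing by about $R/T$. The learner can afford too few duels beyond distance about $R^3/T^2$ from the peaks to tell which is higher. Duels within one peak say nothing about this. By Lemma 6.2, about $T/R$ states must therefore be devoted to comparing the two peaks. Both locations are arbitrary, which gives the exponent $2d$. Appendix B has the details.

**Corollary 6.3.** *The memory needed for regret $\tilde O(\sqrt T)$ on $\mathcal F_0$ is $(d+\frac12)\log_2T\pm O(\log\log T)$ bits, whether the learner knows $\rho$ or only $\Gamma$.*

This follows from Theorems 5.6 and 6.1. The table in Section 1 follows from these theorems, Theorem 5.7 and Corollary 5.8, with $\beta=\frac{z+1}{z+2}$.

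## 7 Discussion and Future Work

For large $d$, comparisons and scalar rewards need the same memory to leading order down to regret $T^{3/5}$. Below that rate, the ratio grows until it reaches two at $\sqrt T$.

Two questions remain. First, we do not determine the exact constant when $z>0$ and either $\beta<\frac23$ or $d=1$. Our bounds on it differ there by at most $\frac35$. Second, Recall and Relay use the transfer function and lose a factor $T^{o(1)}$ in regret, whereas Champion and ARC-DuelLi need only $\Gamma$ and lose logarithms. We do not know whether an unknown transfer function raises the memory requirement for $\beta>\frac12$.

# Appendix

## A Missing Proofs for the Upper Bounds

### A.1 Proof of Lemma 5.1

The counter is a $\pm1$ walk with step mean $b=p-p_0$, where $p$ is the win probability. It stops at $\pm n$, with $n=\lceil\eta^{-1}\ln T\rceil$. By the gambler's ruin formulas, its expected duration is at most $n^2$. If $|b|\ge\eta$, it exits on the wrong side with probability at most
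$$\Big(\frac{1-|b|}{1+|b|}\Big)^n\le e^{-2\eta n}\le T^{-2}.$$

For the signs, extend $\psi=\rho^{-1}$ smoothly to $[0,1]$, and fix an integer $L$. Let $\hat p_m$ be the mean of $m$ duels. Its central moments of positive order are polynomials in $1/m$ with no constant term, and the moment of order $2L$ is $O_L(m^{-L})$. Taylor's theorem gives, uniformly in $p$,
$$\mathbb E\psi(\hat p_m)=\psi(p)+\sum_{i=1}^{L-1}a_i(p)m^{-i}+O_L(m^{-L}).$$
Solve the Vandermonde system $\sum_{l=1}^Lc_l=1$ and $\sum_lc_ll^{-i}=0$ for $1\le i<L$. Draw $l$ uniformly from $\{1,\dots,L\}$ and put $Y=Lc_l\psi(\hat p_{lm})$. Then $\mathbb EY=\psi(p)+O_L(m^{-L})$, and $|Y|\le1/\alpha_L$ for some constant $\alpha_L\in(0,1]$.

Output a sign with conditional mean $\alpha_LY$. This takes at most $Lm$ duels and $O(L^3m^2)$ states. Take $m=\lceil T^{3/L}\rceil$, and let $L$ tend to infinity sufficiently slowly with $T$. ∎

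**Conventions.** A measurement in a range $[-s,s]$ uses $O(\log T)$ tests. Its position in the bisection multiplies the state count by $O(1+s/\eta)$.

Couple each sign with one whose mean is exactly $\alpha$ times the difference. The probability of a coupling failure or an erroneous test within the horizon is $O(1/T)$, which adds $O(1)$ to the regret. We therefore analyze runs up to the first such event.

Each register has the range needed in these runs. An overflow leads to an arbitrary absorbing state, except that an overflow of $X$ only ends the current trial. Computation between duels is part of a transition.

### A.2 Proof of Lemma 5.2

Argue by induction on $t$, and normalize $f$ to vanish at the center of the first candidate. A candidate containing $x^\star$ has center gap at most $r_t/2$. Hence
$$f(x^\star)-\tfrac32r_t\le V\le f(x^\star)+r_t,$$
and this candidate passes step 3. The center of any survivor has value at least $V-4r_t$, so its gap is at most $\frac{11}2r_t$. All its points have gap at most $6r_t$. By (1), there are $O(1)$ survivors.

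Let $P$ be a survivor. By (1), only $O(1)$ other siblings have center value exceeding that of $P$ minus $3r_t$. The product of their index differences from $P$ is a nonzero integer of size $T^{O(1)}$. One of the first $O(\log T)$ primes does not divide it, and tagging stops at that prime or earlier. Thus a tag has $(\log T)^{O(1)}$ possible values, and a name has $(\log T)^{O(k)}\lesssim1$.

When tagging stops, $P$ exceeds each other member of its residue class by more than $r_t$. It therefore wins all its matches during decoding.

At depth $h'$, decoding and tagging make $\lesssim1$ tests. Each takes $\lesssim r_{h'}^{-2}$ expected duels inside a survivor of depth $h'-1$, and so costs $\lesssim r_{h'}^{-1}$. Summing over $h'\le h$ gives the regret bound. Both routines store one address, $O(1)$ child indices and one test counter. This makes $\lesssim r_h^{-d}\cdot r_h^{-1}$ states. ∎

### A.3 Proof of Lemma 5.3

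There are $n\le2k+2$ edges. Let $\xi_e$ be the mean of a sign from $e$, and put
$$\xi=\sum_e\xi_e=\alpha\big(f(x_t)-f(y_t)-a\big),\qquad Z=\sum_er_e^2.$$
By Lemma 5.2, both arms of an edge $e$ have gap at most $6Wr_e$, and only thresholds with $|a|=O(Wr_t)$ are needed. Thus $|\xi_e|\le Br_e$ and $|\xi|\le Br_t$, for a known $B$ with $1\le B\lesssim1$. We must find the sign of $\xi$ when $|\xi|\ge\eta:=\alpha r_t/4$.

The number $G$ of signs in step 3 satisfies $\mathbb EG=r_e^{-2}$ and $\mathbb EG^2\le2r_e^{-4}$. Their sum has mean $\xi_er_e^{-2}$ and second moment at most
$$\mathbb EG+\xi_e^2\,\mathbb EG^2\le3B^2r_e^{-2}.$$
Rounding adds an independent centered error of size at most $1/r_e$. Given the past, one iteration therefore changes $X$ by an amount with mean $\xi/Z$ and variance at most $4nB^2/Z$.

Set $M=4\cdot10^6\,nB^2Z/\eta^2$, so that $M/Z\lesssim r_t^{-2}$. By Kolmogorov's inequality for martingales, the centered part of $X$ stays below $M\eta/(20Z)$ in absolute value for $20M$ iterations, with probability at least $0.99$. The number of iterations lies in $[M/20,20M]$ with probability at least $0.9$. On these two events, the final sign is correct if $|\xi|\ge\eta$, and between iterations
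$$|X|\le21MBr_t/Z\lesssim1/r_t.$$

Within an iteration, the geometric tail and Hoeffding's maximal inequality show that the partial sums are $\lesssim1/r_e$, except with probability $O(T^{-3})$. Since $M\lesssim T$, a range of size $T^{o(1)}/r_t$ makes each trial correct with probability at least $0.8$. A majority of $O(\log T)$ trials errs with probability at most $T^{-2}$.

After rounding, $X$ is one of $\lesssim r_e/r_t$ multiples of $1/r_e$. Each trial selects $e$ at most $Mr_e^2/Z\lesssim(r_e/r_t)^2$ times in expectation. ∎

### A.4 Proof of Lemma 5.4

Let $L=\lceil\log_2|U|\rceil+1$. To draw a random set $H$, choose $l$ uniformly from $\{1,\dots,L\}$, and include each element independently with probability $2^{-l}$.

Fix a pair $(A,B)$. With probability $1/L$, we have $\frac1{4|B|}<2^{-l}\le\frac1{2|B|}$. In that case, $H\cap B$ is a single element of $A$ with probability
$$|A|\,2^{-l}(1-2^{-l})^{|B|-1}\ge\tfrac1{16}.$$
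A seed of $\lceil16L\ln(16n)\rceil$ independent sets therefore fails on a given list with probability at most $1/16$.

Among $N$ independent seeds, at least half fail with probability at most $2^N16^{-N/2}=2^{-N}$. There are at most $(4|U|+1)^n$ lists: write out the elements of each $B$, with flags for membership in $A$ and for the end of a pair. A union bound finishes the proof once $N>n\log_2(4|U|+1)$. ∎

### A.5 Proof of Lemma 5.5

We argue by induction over the run. For $Q$ at depth $h$ in round $j$, let $A_i(Q)$ be the set of centers in $Q$ at depth $g(h)$ with gap at most $iw_{g(h)}$.

**Scans.** Suppose $|v-\Delta(u)|\le3r_{j-1}$. At any depth $t\le j$, this error plus the tolerance $r_t$ is at most $w_t/2$. A cube is therefore kept if its center gap is at most $iw_t$, and pruned if that gap exceeds $(i+1)w_t$.

If $x\in A_i(Q)$, its ancestor at depth $t<g(h)$ has center gap at most $iw_{g(h)}+r_t/2\le iw_t$. Hence
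$$A_i(Q)\subseteq\{\text{points reported by }\mathrm{Scan}(Q,i)\}\subseteq A_{i+1}(Q).\tag{2}$$
In particular, a visited cube containing $x^\star$ is entered.

**Labels.** By (2), certification of $(i,H)$ implies $A_i(Q)\cap H\ne\emptyset$ and $|A_{i+1}(Q)\cap H|\le1$. Every later $\mathrm{Scan}(Q,i)$ in the round thus reports the same single member of $H$. Its gap is at most $Jw_{g(h)}\lesssim s_h$.

The value of $g$ changes by at most one between a cube and its child, and between the roots of consecutive rounds. So both arms in a move at depth $h$ have gap $\lesssim s_h$, and a measurement range of that size suffices.

**The estimate.** Let $V=f(u)+v$ at the start of round $j$. This number is used only in the analysis. Assume $|V-f(x^\star)|\le2r_{j-1}$, which holds in round 1. Each move changes $f(u)+v$ by less than $\eta$.

By induction from the leaves, a call that enters $Q$ returns with $(u,v)$ as they were after its step 3. Indeed, the moves to a child's anchor and back change $v$ by a multiple of $\eta$ of size less than $2\eta$. The change is $0$ or $\pm\eta$, and the residue removes it.

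At depth $h$, only $h+1$ moves remain uncorrected. Therefore
$$|f(u)+v-V|\le(k+1)\eta=r_j,$$
which gives $|v-\Delta(u)|\le3r_{j-1}$.

The anchors of leaves are their centers, and a leaf containing $x^\star$ is entered. Hence $|V-v_{\min}-f(x^\star)|\le\frac32r_j$ at the end of the round. At the root, $|f(u)+v-V|\le\eta\le r_j/2$. The next round thus starts with $|V-f(x^\star)|\le2r_j$. The new $\eta$ divides the old one, so $v$ remains a multiple of it.

**Restarts.** By (2), an entered cube has $A_2(Q)\ne\emptyset$. The sizes $|A_2|,|A_5|,|A_8|,\dots$ are bounded by $|U|$. So some $i\in\{3,6,\dots,J\}$ satisfies $|A_{i+2}(Q)|\le2|A_{i-1}(Q)|$.

List one such pair $(A_{i-1}(Q),A_{i+2}(Q))$ for every round and every cube with $A_2(Q)\ne\emptyset$. This list depends only on $f$. For a fixed round and depth, its sets lie in different cubes, so (1) bounds the total size by a known $n\lesssim\varepsilon^{-z}$.

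If $H\cap A_{i+2}(Q)$ is a single element of $A_{i-1}(Q)$, then (2) guarantees that $(i,H)$ is certified. By Lemma 5.4, at least half of the seeds cause no restart. If $z\ge1$, then $g(h)=h$ and a scan reports at most one point. The label $(3,U)$ is then always certified, so one seed suffices. ∎

### A.6 Proof of Theorem 5.6

If $x$ beats $y$ at scale $r$, then $f(x)-f(y)>r/2$. If it does not, then $f(x)-f(y)<\frac32\kappa r$. Thus $f(u)$ never decreases, and a cube containing $x^\star$ is never pruned. After such a leaf is processed in round $j$, we have $\Delta(u)\le2\kappa2^{-j}$.

Throughout round $j$, therefore, $\Delta(u)\le4\kappa2^{-j}$. An unpruned cube of side $r\ge2^{-j}$ has center gap at most $6\kappa r$. By (1), the round tests $O(r^{-z})$ cubes of side $r$, each at expected cost $O(r^{-1}\log^2T)$. Summing over scales and rounds gives $O(\varepsilon^{-z-1}\log^2T)$. The final phase costs $O(T\varepsilon)$.

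The state consists of two addresses, one counter, the round index and $O(1)$ control bits. This makes $O(\varepsilon^{-2d-1}\log^2T)$ states. ∎

### A.7 Proof of Theorem 5.7

**Recall.** There are $\lesssim1$ candidates, and hence $\lesssim1$ majority tests. One iteration on edge $e$ costs regret $\lesssim1/r_e$. This holds for decoding by Lemma 5.2, and for sampling because it uses $r_e^{-2}$ expected signs at gap $\lesssim r_e$. By Lemma 5.3, a majority test costs
$$\lesssim\sum_e\frac{r_e}{r_t^2}\lesssim\frac{\max\{r_t,\sigma\}}{r_t^2}\lesssim\frac1\varepsilon+\frac\sigma{\varepsilon^2}\le2T^\beta.$$
Tagging and the final decoding cost $\lesssim1/\varepsilon$. The final phase costs $O(T\varepsilon)$.

Names, candidate indices, $V$, bisection positions and votes together take $\lesssim1$ values. While $e$ is decoded, the two counters take $\lesssim(r_e/r_t)\cdot r_e^{-1}\lesssim1/\varepsilon$ values. At other times, only one counter is in use.

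The arms of a parent–child edge take $\lesssim\varepsilon^{-d}$ values. The pair $(x_g,y_g)$ takes $r_g^{-2d}\lesssim\max\{1,\sigma^{-2d}\}$ values. The total is
$$\lesssim\varepsilon^{-1}\max\{\varepsilon^{-d},\sigma^{-2d}\}=T^{\mu(\beta)}.$$
This proves part 1.

**Regret of Relay.** Here $z$ has been enlarged so that $\varepsilon^{-z-1}=T^\beta$. Consider round $j$ of one attempt.

A cube tested at depth $t$ is the root, or its parent was entered or left unpruned. Its center gap is therefore $\lesssim r_t$, and by (1) there are $\lesssim r_t^{-z}$ such cubes. Each has at most $k+1$ ancestors, counting itself, and each ancestor is scanned $\lesssim1$ times.

During a scan of a cube at depth $h$, we have $\Delta(u)\lesssim s_h\le r_t$. A test at depth $t$ thus costs $\lesssim r_t^{-1}$, and all scans together cost $\lesssim r_j^{-z-1}$.

There are $\lesssim r_h^{-z}$ entered cubes at depth $h$. Each accounts for at most two moves, of cost $\lesssim s_hr_j^{-2}$ each. Since $s_h\le r_h^{1-\theta}r_j^\theta$, we have
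$$r_h^{-z}s_h\le r_j^{1-z},$$
both when $z\le1$ and when $z\ge1$. So the moves also cost $\lesssim r_j^{-z-1}$.

Sum over the rounds and over at most two attempts in expectation. The final anchor has gap $\lesssim\varepsilon$, so the total regret is $\lesssim T^\beta$.

**Space of Relay.** While moving between a cube at depth $h$ and its children, Relay holds two centers inside that cube, of depth at most $g(h)+1$. The same holds with $h=0$ when it enters the root. These addresses take
$$\lesssim r_h^{-d}(r_h/s_h)^{2d}\tag{3}$$
values. Together with one child index, they determine the positions of both traversals.

The register $v$ and the bisection position each take $\lesssim s_h/r_j$ values. The counter takes $\lesssim1/r_j$ values. The stacked labels and residues take $(\log T)^{O(k)}\lesssim1$ values, and $v_{\min}$ and the control variables also take $\lesssim1$.

Up to a factor $W$, we have $s_h=r_h^{1-\theta}r_j^\theta$. The product of the counts is therefore a power of $r_h\in[r_j,1]$, and is largest at an endpoint. With $N$ seeds, the number of states is
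$$\lesssim N\max\big\{\varepsilon^{-(d+1)},\ \varepsilon^{-(2d\theta-2\theta+3)}\big\}.$$

If $\beta\ge\frac23$, then $\theta=0$ and $N=1$. For $d\ge2$ the bound is $\varepsilon^{-d-1}=T^{\mu(\beta)}$, which proves part 2.

If $\beta<\frac23$, the exponent of $1/\varepsilon$ is at most
$$z+\max\{d+1,\ 2d(1-z)+1+2z\}.$$
Compare this with $(z+2)\mu(\beta)=1+d\max\{1,2-2z\}$. The excess is $3z$ for $z\le\frac12$. It is at most $2-z$ for $\frac12\le z<1$ and $d\ge2$. After division by $z+2$, both are at most $\frac35$. For $d=1$, Champion has excess at most $1-\beta\le\frac12$. This proves part 3.

Finally, (3) also counts the pairs that Relay can ever play. Its endpoint values are $\lesssim\max\{\varepsilon^{-d},\varepsilon^{-2d\theta}\}$, which proves the last claim. ∎

### A.8 Proof of Corollary 5.8

In Champion, replace $u$ by a number $V$, initially $0$. At a cube with center $x$ and side $r$, prune if $f(x)$ tests below $V-r$ at tolerance $r/2$. At an unpruned leaf, increase $V$ by $r$ for as long as $f(x)$ tests above $V+2r$ at tolerance $r$.

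Then $V\le f(x^\star)$ always holds, so a cube containing $x^\star$ is never pruned. Round $j$ ends with $V\ge f(x^\star)-\frac72\,2^{-j}$. Hence each round makes $O(1)$ increases, and unpruned cubes have gap $O(r)$. In the last round, commit to the first unpruned leaf.

The regret calculation of A.6 applies. One address, the value $V$ and one counter take $\tilde O(\varepsilon^{-d-2})$ states.

For the second claim, use the reduction of Sharma et al.: pull both arms, declare the larger reward the winner, and break ties fairly. This simulates $\rho(a)=(1+a)/2$ and multiplies Relay's state count by a constant. ∎

## B Proofs for the Lower Bound

### B.1 Proof of Lemma 6.2

Modify the learner's Markov chain so that it returns to its initial state with probability $5/T$ after every step. Restrict it to the reachable states, which are the same under $p$ and $p'$. The resulting chain is irreducible, and its stationary law is the law of the original state at time $\tau$.

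The Markov chain tree theorem (see Leighton and Rivest, 1986) states that the stationary probability of $s$ is proportional to the total weight of the spanning trees directed toward $s$. The weight of a tree is the product of the transition probabilities of its edges.

Let $\bar p_s=\int p\,dq_s$. Each entry in row $s$ is a fixed nonnegative combination of $\bar p_s$ and $1-\bar p_s$. Replacing $p$ by $p'$ changes it by a factor of at most $\exp(|\bar p_s-\bar p'_s|/c_0)$ in either direction.

A tree uses at most one entry from each row. Its weight thus changes by a factor of at most $\exp(c_0^{-1}\int|p-p'|\,d\nu)$, and so does the normalizing constant. Multiply the resulting bound on each stationary probability by $q_s(E)$, and sum over $s$. ∎

### B.2 Proof of Theorem 6.1

In this proof, put $\varepsilon=100R/T$ and $c_0=\lambda/16$. If $\varepsilon>1/16$, all claims hold for small enough $c$. Assume $\varepsilon\le1/16$.

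Let $E$ be the event that the first coordinate of the first arm exceeds $\frac12$. We first prove a statement that holds for every learner with regret at most $R$, whatever its memory.

**Claim.** *There are $\Omega(D)$ sets $K\subseteq\mathcal X^2$, with each pair of arms in at most two of them, such that the following holds. For each $K$, there are environments $p,p'$ with values in $[c_0,1-c_0]$ that agree outside $K$, differ by at most $2\Gamma\varepsilon$, and satisfy $\Pi_p(E)\ge0.9$ and $\Pi_{p'}(E)\le0.2$.*

**Instances.** For $a\in[\frac18,\frac14]^d$ and $b\in[\frac34,\frac78]^d$, define
$$\begin{aligned}
f^+(x)&=\max\{-\|x-a\|,\ \varepsilon-\|x-b\|\},\\
f^\flat(x)&=\max\{-\|x-a\|,\ \min(-\varepsilon,\ \varepsilon-\|x-b\|)\},\\
f^-(x)&=\max\{-\|x-a\|,\ -\varepsilon-\|x-b\|\}.
\end{aligned}$$
Each is 1-Lipschitz. In each case, $\{\Delta\le r\}$ lies in the union of a ball of radius $r$ about $a$ and a ball of radius $2r$ about $b$. So all three belong to $\mathcal F_0$.

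Their values lie in $[-\frac78,\frac1{16}]$, so their environments $p^+,p^\flat,p^-$ take values in $[c_0,1-c_0]$. Since $f^-\le f^\flat\le f^+\le f^-+2\varepsilon$, these environments differ by at most $2\Gamma\varepsilon$.

Under $f^+$, every duel outside $E$ costs at least $\varepsilon$. Under $f^\flat$ and $f^-$, every duel in $E$ does. We have $\Pr(\tau=t)\le5/T$ and $\Pr(\tau>T)\le e^{-5}<0.01$. As $5R/(T\varepsilon)=0.05$, it follows that
$$\Pi_{p^+}(E)\ge0.94,\qquad \Pi_{p^\flat}(E)\le0.06,\qquad\Pi_{p^-}(E)\le0.06.\tag{4}$$

We also need an information bound. Suppose two environments with values in $[c_0,1-c_0]$ differ by at most $2\Gamma\varepsilon$. Under one of them, let $N$ be the expected number of the first $T$ duels at which they differ. Each such duel contributes at most $8\Gamma^2\varepsilon^2/c_0$ to the relative entropy. The chain rule and Pinsker's inequality give
$$|\Pi_p(E)-\Pi_{p'}(E)|\le0.01+2\Gamma\varepsilon\sqrt{N/c_0}.\tag{5}$$

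**One peak.** Let $K$ consist of the pairs with an arm within distance $2\varepsilon$ of $b$. The environments $p^+$ and $p^\flat$ agree outside $K$, and they satisfy the required inequalities by (4). There are $\Omega(\varepsilon^{-d})=\Omega((T/R)^d)$ choices of $b$ with disjoint balls. Each pair meets at most two of these balls.

**Two peaks.** Put
$$\sigma=400\,\Gamma^2\varepsilon^2R/c_0=\Theta(R^3/T^2).$$
If $\sigma>\frac18$, then $T^4/R^6=O(1)$, and the first family already proves the Claim. Otherwise, let $U_a,U_b$ be the balls of radius $\sigma$ about $a,b$, and put
$$K=(U_a\times U_b)\cup(U_b\times U_a).$$

We have $f^+=f^-$ on $U_a$ and $f^+=f^-+2\varepsilon$ on $U_b$. Hence $p^+=p^-$ on $U_a^2\cup U_b^2$. Define a hybrid $p^0$ that equals $p^-$ on $K$ and $p^+$ elsewhere. It differs from $p^-$ only when an arm lies outside $U_a\cup U_b$.

Under $f^-$, such a duel costs at least $\sigma$, so at most $R/\sigma$ of them occur in expectation. By (4) and (5),
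$$\Pi_{p^0}(E)\le0.06+0.01+0.1<0.2.$$
Thus $p^+$ and $p^0$ meet the requirements for $K$. Letting $a$ and $b$ range separately over packings gives $\Omega(\sigma^{-2d})=\Omega((T^4/R^6)^d)$ disjoint sets $K$. The larger of the two families proves the Claim.

**Part 1.** For each $K$ in the Claim, Lemma 6.2 gives
$$\frac{4\Gamma\varepsilon}{c_0}\,\nu(K)\ge\ln\frac{0.9}{0.2}>1.$$
The measure $\nu$ has total mass $S$. Summing over $K$ gives $2S=\Omega(D/\varepsilon)$.

**Part 2.** Let $q_{t,s}$ be the distribution played in state $s$ at time $t$. Let $\nu$ be the average of $\frac1T\sum_{t\le T}\sum_sq_{t,s}$ over the random tape. This measure has mass $S$. In every environment, the expected number of duels in $K$ is at most $T\nu(K)$. By (5), $\nu(K)=\Omega(1/(T\varepsilon^2))$. Summing over $K$ gives $2S=\Omega(DT/R^2)$.

**Part 3.** If some $K$ contained no permitted pair, the learner would behave identically under its two environments. So every $K$ contains a permitted pair, and each pair serves at most two sets.

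**Scalar rewards.** Use the means $f^++\frac{29}{32}$ and $f^\flat+\frac{29}{32}$. They lie in $[\frac1{32},\frac{31}{32}]$, and they differ by at most $2\varepsilon$, only within distance $2\varepsilon$ of $b$. Inequality (4) and Lemma 6.2 hold with single arms in place of pairs. Each of the $\Omega(\varepsilon^{-d})$ disjoint balls therefore has $\nu$-mass $\Omega(1/\varepsilon)$. Hence $S=\Omega(\varepsilon^{-d-1})$. ∎
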